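\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{\bfseries Overlap-Explicit Bounds for Schwarz Methods with Adaptive Coarse Spaces from Surface Eigenproblems in 3D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an adaptive coarse space for the overlapping additive Schwarz method, applied to linear finite elements for a scalar elliptic problem in 3D with an arbitrary positive, elementwise constant coefficient. An overlap of $J$ element layers contains $J$ nested surfaces, and a sparse eigenvalue problem is posed on each. If $\lambda_j$ is the $(m+1)$th eigenvalue on the $j$th surface, then at most $2m$ locally supported coarse functions per subdomain give a condition number of order at most $1+(\sum_j\sqrt{\lambda_j})^{-2}$, taken over the worst subdomain. The constant depends only on the shape regularity of the mesh and the number of neighbors of a subdomain. The bound $1+1/\lambda^*$ of Eikeland, Marcinkowski, and Rahman corresponds to the first term of the sum. With a common threshold $\lambda^*$ on all surfaces the new bound is $1+1/(J^2\lambda^*)$, and a subdomain contributes at most twice the average number of eigenvalues below $\lambda^*$ on one surface. No quasi-monotonicity of the coefficient is assumed. Examples on the unit cube show that no coarse space of comparable dimension has a better worst case bound, and that the gain cannot be obtained from the sparse interface eigenvalues alone.
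\end{abstract}

\section{Introduction}
A two level additive Schwarz preconditioner can be strengthened by widening the overlap or by enlarging the coarse space, cf. \cite{TW}. For the Laplacian the effect of the overlap is described by the bound $1+H/\delta$ of \cite{DW}. This paper gives an estimate with explicit dependence on the overlap for arbitrarily varying scalar coefficients in $\mathbb{R}^3$, with a coarse space computed from eigenvalue problems on surfaces. Its starting point is the theorem of Eikeland, Marcinkowski, and Rahman \cite[Theorem 5.1]{EMR}. They use one layer of overlap and sparse eigenvalue problems on subdomain faces and edges, and prove $\kappa\leq C(1+1/\lambda^*)$, where $\lambda^*$ is the smallest eigenvalue left out of the coarse space.

We allow $J\geq1$ layers, so that $J$ plays the role of $\delta/h$, and pose an eigenvalue problem of the same kind on the inner surface of each layer. We call these surfaces sections. Let $\lambda_{k,j}$ be the $(m+1)$th eigenvalue on the $j$th section around the $k$th subdomain. For linear elements on a shape regular mesh, and subdomains with a bounded number of neighbors, we obtain
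\begin{equation}\label{eq:intro}
 \kappa\leq C\Big(1+\max_k\Big(\sum_{j=0}^{J-1}\sqrt{\lambda_{k,j}}\Big)^{-2}\Big)
\end{equation}
with at most $2m$ coarse functions per subdomain, although $Jm$ eigenfunctions are involved. The factor $2$ can be replaced by any number larger than one, at the price of a larger $C$. The term $j=0$ alone gives the bound of \cite{EMR}, with a coarse space larger by at most a bounded factor. If all $\lambda_{k,j}\geq\lambda^*$, then $1/\lambda^*$ is replaced by $1/(J^2\lambda^*)$. In particular, for $J$ of order $H/h$, a threshold of order $(h/H)^2$ gives a bounded condition number in place of the bound $(H/h)^2$. This threshold is the size of the first nonzero eigenvalue for a constant coefficient. There is no gain for $J=1$, and our examples show that none is possible in general in that case.

The difficulty lies in the stable splitting. A cutoff function that is linear across the overlap has a gradient of size $1/(Jh)$, which suggests the factor $J^{-2}$. The usual argument then needs control of the weighted $L^2$ norm in the whole overlap. The low eigenfunctions on different sections can be unrelated, so that this control may cost $Jm$ coarse functions. We use a harmonic cutoff and decompose its current into paths. Every path crosses every section, so all sections can be compared in one Hilbert space of functions on the paths. In this space, a function is expensive to cut off only if it is close to the low eigenspaces of most sections at once. The average of the corresponding projections has trace at most $m$, and this bounds the number of such functions.

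Coarse spaces from eigenvalue problems on parts of the interface have been studied in \cite{GLR,EMR,ACMS}, and in the adaptive GDSW family \cite{AGDSW,RAGDSW,HS}, which uses Schur complements. The standard estimate for these methods is $C(1+1/\mathit{tol})$, and it does not improve with the overlap, cf. \cite{KLW} for a recent account. For eigenvalue problems with Schur complements on all sections, our theorem gives $C(1+1/(J\,\mathit{tol}))$. The closest earlier result is that of Dolean, Nataf, Scheichl, and Spillane \cite{DNSS}. They obtain a linear gain in the overlap from one Dirichlet-to-Neumann eigenvalue problem per subdomain. Their bound also contains a weighted Poincar\'e constant of the overlap, which can grow with the contrast unless the coefficient is quasi-monotone, cf. \cite{PS}. A different family of methods solves three-dimensional eigenvalue problems that contain the partition of unity, cf. \cite{GE,GenEO,SMS,ABHS}. These methods are robust for all coefficients, but their bounds are expressed through the three-dimensional eigenvalues, and the general a priori estimates known to us for those depend on the contrast, cf. \cite{HMP}. We do not claim that our coarse space is always smaller than theirs. We have not found an estimate like (\ref{eq:intro}) for any of them.

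Several of our tools are borrowed. Coefficient adapted partitions of unity are used in \cite{GLS,GE}, and coarse functions defined by energy minimization with prescribed or penalized moments in \cite{WCK}. The path decomposition of a current is classical, cf. \cite[Chapter 3]{LP}. Square roots of eigenvalues on nested spheres, combined with a trace argument, were used by Li and Wang \cite{LW} to count harmonic functions of uniformly elliptic operators. The new step is Lemma~\ref{lem:key}, which holds with no bound on the contrast.

Sections~\ref{sec:problem} and~\ref{sec:asm} fix the discrete problem and the preconditioner. The coarse space is built in Section~\ref{sec:coarse} and analyzed in Section~\ref{sec:conv}. Section~\ref{sec:examples} contains the lower bound and a comparison with earlier coarse spaces.

\section{Differential problem and discrete formulation}\label{sec:problem}
Let $\Omega\subset\mathbb{R}^3$ be a bounded polyhedral domain with a conforming, shape regular tetrahedral mesh $\mathcal{T}_h$. Quasi uniformity is not required. The coefficient $\alpha$ equals a constant $\alpha_\tau>0$ on each element $\tau$, and $h_\tau=\mathrm{diam}(\tau)$. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, and $I_h$ the nodal interpolant. For $f\in L^2(\Omega)$ we seek $u_h\in V_h$ with
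\begin{equation}\label{eq:problem}
 a(u_h,v):=\int_\Omega\alpha\nabla u_h\cdot\nabla v\,dx=\int_\Omega fv\,dx\qquad\forall v\in V_h.
\end{equation}

The edges of the mesh will be called links, to distinguish them from subdomain edges. Nodes and links on $\partial\Omega$ are included. For a link $e$ with endpoints $x,y$, taken in any fixed order, put
$$
 \partial_eu=u(x)-u(y),\qquad \bar u_e=\tfrac12(u(x)+u(y)),\qquad c_e=\sum_{\tau:\ e\subset\overline\tau}\alpha_\tau h_\tau .
$$
We call $c_e$ the conductance of $e$. Scaling on each element shows that
\begin{equation}\label{eq:graph}
 a(u,u)\asymp E(u):=\sum_ec_e(\partial_eu)^2\qquad\forall u\in V_h,
\end{equation}
with constants that depend only on the shape regularity.

\section{Additive Schwarz method}\label{sec:asm}

\subsection{Layers and sections}
Let $\Omega_1,\ldots,\Omega_N$ be a nonoverlapping partition of $\Omega$ into unions of elements, of any shape. Fix $J\geq1$, and for each $k$ choose unions of elements
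$$
 \Omega_k=\Omega_k^0\subset\Omega_k^1\subset\cdots\subset\Omega_k^J=:\Omega_k'
$$
such that $\Omega_k^{j+1}$ contains every element with a vertex in $\overline{\Omega_k^j}$. The smallest choice with $J=1$ is the one in \cite{EMR}. For $0\leq j<J$, the section $\Gamma_{k,j}$ is the intersection of $\overline{\Omega_k^j}$ with the union of the closed elements that are not in $\Omega_k^j$. Thus $\Gamma_{k,0}$ is the part of the interface that belongs to $\Omega_k$.

The level $d_k(x)$ of a node $x$ is the least $j<J$ with $x\in\overline{\Omega_k^j}$, and is $J$ if there is no such $j$. Three facts follow from the definitions. The levels of the endpoints of a link differ by at most one. All nodes of $\Gamma_{k,j}$ have level $j$. A node of level $j$ that is linked to a node of level $j+1$ lies on $\Gamma_{k,j}$.

Let $\omega_k\supset\Omega_k'$ be a union of elements. The default is $\omega_k=\Omega_k'$, and a larger set is useful only in Corollary~\ref{cor:main}(b). Let $G_k$ be the set of links of the elements of $\omega_k$, and put
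$$
 |u|_k^2=\sum_{e\in G_k}c_e(\partial_eu)^2,\qquad
 \mathcal{N}(k)=\{l:G_l\cap G_k\neq\emptyset\},\qquad N_c=\max_k\#\mathcal{N}(k).
$$
Each link belongs to at most $N_c$ of the sets $G_k$, and each element to at most $N_c$ of the sets $\Omega_k'$. Every link with an endpoint of level $d_k<J$ belongs to $G_k$. Unless stated otherwise, the constants hidden in $\preceq$, $\succeq$, and $\asymp$ depend only on the shape regularity and on $N_c$.

\subsection{Subspaces and the preconditioned system}
For $k=1,\ldots,N$, let $V_k$ consist of the functions in $V_h$ that vanish outside $\Omega_k'$. It contains every function of $V_h$ that vanishes at the nodes with $d_k=J$. Given a coarse space $V_0\subset V_h$, let $P_k$ be the $a$-orthogonal projection onto $V_k$, $0\leq k\leq N$. The preconditioned form of (\ref{eq:problem}) is
\begin{equation}\label{eq:P}
 Pu_h=g,\qquad P=P_0+P_1+\cdots+P_N,
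\end{equation}
where $g$ is computed from $f$ by the subspace solves. We write $\kappa(P)$ for the ratio of the extreme eigenvalues of $P$.

\section{Coarse space from the sections}\label{sec:coarse}
We solve eigenvalue problems on the sections, compress the selected eigenfunctions into a few moments on the interface, and attach one coarse function to each moment.

\subsection{Eigenvalue problems on the sections}
Let $V_h(\Gamma_{k,j})$ be the space of restrictions of $V_h$ to $\Gamma_{k,j}$, with the inner product
$$
 b_{k,j}(u,v)=\sum_{x\in\Gamma_{k,j}}\beta_xu(x)v(x),\qquad \beta_x=\sum_{e\ni x}c_e .
$$
Sums over $x$ always run over nodes. Symmetric positive semidefinite forms $a_{k,j}$ on $V_h(\Gamma_{k,j})$ are called admissible if
\begin{equation}\label{eq:adm}
 \sum_{j=0}^{J-1}a_{k,j}(u,u)\leq|u|_k^2\qquad\forall u\in V_h .
\end{equation}
Our main example is given by the sparse forms
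\begin{equation}\label{eq:sparse}
 a_{k,j}(u,v)=\sum_{e:\ \text{both endpoints on }\Gamma_{k,j}}c_e\,\partial_eu\,\partial_ev .
\end{equation}
They are admissible, since different sections use disjoint subsets of $G_k$.

\begin{defn}\label{def:eig}
For admissible forms, let $(\lambda_{k,j}^i,\xi_{k,j}^i)$ be the eigenpairs of
$$
 a_{k,j}(\xi,v)=\lambda\,b_{k,j}(\xi,v)\qquad\forall v\in V_h(\Gamma_{k,j}),
$$
with nondecreasing eigenvalues and $b_{k,j}$-orthonormal eigenfunctions. Put $\lambda^i_{k,j}=\infty$ if $i$ exceeds the dimension. Choose integers $m_{k,j}\geq0$ and finite numbers
$$
 0\leq\lambda_{k,j}\leq\lambda_{k,j}^{m_{k,j}+1},
$$
not all zero for any $k$. Let $X_{k,j}$ be the span of the $\xi_{k,j}^i$ with $i\leq m_{k,j}$, and set
$$
 L_k=\sum_{j=0}^{J-1}\sqrt{\lambda_{k,j}},\qquad t_{k,j}=\frac{\sqrt{\lambda_{k,j}}}{L_k},\qquad
 \overline m_k=\sum_{j=0}^{J-1}t_{k,j}m_{k,j}.
$$
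\end{defn}
The weights $t_{k,j}$ sum to one, so $\overline m_k$ is an average of the $m_{k,j}$. Typically $\lambda_{k,j}$ is the first omitted eigenvalue or a threshold. A section is skipped by taking $\lambda_{k,j}=0$. If $\xi$ is the $b_{k,j}$-orthogonal projection of $v$ onto $X_{k,j}$, then expansion in eigenfunctions gives
\begin{equation}\label{eq:spec}
 \lambda_{k,j}\,b_{k,j}(v-\xi,v-\xi)\leq a_{k,j}(v,v).
\end{equation}

\subsection{Compression to the interface}
In this subsection $k$ is fixed, and we omit it from auxiliary quantities. We also fix a parameter $0<\varepsilon\leq1/2$.

\begin{defn}\label{def:chi}
The cutoff $\chi_k$ is the continuous piecewise linear function that minimizes $E$ subject to $\chi_k=1$ at the nodes of level $0$ and $\chi_k=0$ at the nodes of level $J$. No other condition is imposed on $\partial\Omega$.
\end{defn}
The minimizer is unique since the mesh is connected, and truncation shows that $0\leq\chi_k\leq1$. Put $g_e=|\partial_e\chi_k|$. Direct each link with $g_e>0$ towards the smaller value of $\chi_k$, and let it carry the current $c_eg_e$. All these links lie in $G_k$. Let $\nu_x$ be the total current leaving the node $x$. At nodes of levels $1,\ldots,J-1$ it equals the entering current, by the Euler equation for $\chi_k$. No current enters a node of level $0$ or leaves a node of level $J$.

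By a path we mean a directed path $\gamma=(e_1,\ldots,e_n)$ from level $0$ to level $J$. There are finitely many, since $\chi_k$ decreases strictly along them. With $z_i$ the initial node of $e_i$, give $\gamma$ the weight
$$
 f_\gamma=c_{e_1}g_{e_1}\prod_{i=2}^n\frac{c_{e_i}g_{e_i}}{\nu_{z_i}} .
$$
Then
\begin{equation}\label{eq:flow}
 \sum_{\gamma\ni e}f_\gamma=c_eg_e,\qquad\sum_{e\in\gamma}g_e=1 .
\end{equation}
The second identity is a telescoping sum. For the first, note that the quotients in $f_\gamma$ are transition probabilities, so their products sum to one over all continuations of a path beyond $e$. The weights of the initial segments that end with $e$ sum to $c_eg_e$, by conservation of current and induction in the order of decreasing $\chi_k$.

For $0\leq j<J$, each path has a first link that goes from level $j$ to level $j+1$. Let $x_j(\gamma)\in\Gamma_{k,j}$ be the initial node of this link, and $g_j(\gamma)>0$ the drop of $\chi_k$ along it. The node $x_0(\gamma)$ is the start of $\gamma$. These $J$ links are distinct, so
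\begin{equation}\label{eq:drops}
 \sum_{j=0}^{J-1}g_j(\gamma)\leq1 .
\end{equation}

Let $\mathcal{H}$ be the space of real functions on the paths, with inner product $(F,F')=\sum_\gamma f_\gamma F(\gamma)F'(\gamma)$ and norm $\|\cdot\|$. For each $j$ we define three operators:
\begin{itemize}
 \item $T_j:V_h(\Gamma_{k,j})\to\mathcal{H}$ is given by $(T_jv)(\gamma)=v(x_j(\gamma))$;
 \item $D_j$ is multiplication by the indicator of $\{\gamma:g_j(\gamma)\leq2t_{k,j}/\varepsilon\}$;
 \item $Q_j$ is the orthogonal projection of $\mathcal{H}$ onto $D_jT_jX_{k,j}$.
\end{itemize}
They give two forms on the interface,
\begin{align*}
 \nu_k(u,v)&=(T_0u,T_0v)=\sum_{x\in\Gamma_{k,0}}\nu_xu(x)v(x),\\
 q_k(u,v)&=\sum_{j=0}^{J-1}t_{k,j}(Q_jT_0u,Q_jT_0v).
\end{align*}
Both depend only on the values at the nodes $x\in\Gamma_{k,0}\setminus\partial\Omega$ with $\nu_x>0$. Let $Y_k$ be the space of functions on these nodes.

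\begin{defn}\label{def:moments}
Let $(\sigma_i,\psi_i)$ be the $\nu_k$-orthonormal eigenpairs of
$$
 q_k(\psi,v)=\sigma\,\nu_k(\psi,v)\qquad\forall v\in Y_k,
$$
with $\sigma_1\geq\sigma_2\geq\cdots$, and let $n_k$ be the number of eigenvalues larger than $1-\varepsilon$. The moments of $u$ are
$$
 \Lambda_ku=\big(\nu_k(u,\psi_i)\big)_{i=1}^{n_k}\in\mathbb{R}^{n_k}.
$$
\end{defn}

\begin{remark}
The paths need not be listed. Since their weights are products of transition probabilities, the functional $v\mapsto(T_0v,D_jT_j\xi)$ is obtained by one sweep through the nodes, ordered by $\chi_k$. One more sweep per section gives the weights in the Gram matrix of the functions $D_jT_j\xi^i_{k,j}$. The problem in Definition~\ref{def:moments} then reduces to a matrix eigenvalue problem of order at most $\sum_jm_{k,j}$.
\end{remark}

\subsection{Coarse functions}
Define a partition of unity at the nodes by
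$$
 \theta_k=\max_{l\leq k}\chi_l-\max_{l<k}\chi_l,
$$
where the empty maximum is zero. Every node has level $0$ for some subdomain, and therefore
\begin{equation}\label{eq:pu}
 0\leq\theta_k\leq\chi_k,\qquad\sum_k\theta_k=1,\qquad|\partial_e\theta_k|\leq2\max_l|\partial_e\chi_l| .
\end{equation}

\begin{defn}\label{def:V0}
Let $y=(y_1,\ldots,y_N)$ with $y_l\in\mathbb{R}^{n_l}$. Among the restrictions of $V_h$ to $\bigcup_{l\in\mathcal{N}(k)}\overline\omega_l$, let $v_k(y)$ minimize
\begin{equation}\label{eq:lift}
 \sum_{l\in\mathcal{N}(k)}\big(|v|_l^2+|\Lambda_lv-y_l|^2\big),
\end{equation}
where $|\cdot|$ is the Euclidean norm. If there are several minimizers, take the one whose nodal vector has least norm. The coarse space $V_0$ is the range of the linear map
$$
 \Phi y=\sum_{k=1}^NI_h\big(\theta_kv_k(y)\big).
$$
\end{defn}
Thus $V_0$ is spanned by one function for each moment. A function that belongs to a moment of $\Omega_l$ is supported in $\bigcup_{k\in\mathcal{N}(l)}\overline{\Omega_k'}$. With the forms (\ref{eq:sparse}), the only three-dimensional problems in the construction are local linear systems.

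\section{Convergence estimate for the preconditioned system}\label{sec:conv}
We first state the main theorem and its consequences. Their proofs close the section.

\begin{thm}\label{thm:main}
Let the section forms be admissible, let $m_{k,j}$ and $\lambda_{k,j}$ be as in Definition~\ref{def:eig}, and let $0<\varepsilon\leq1/2$. The coarse space of Definition~\ref{def:V0} satisfies
$$
 \dim V_0\leq\sum_kn_k,\qquad n_k\leq\frac{\overline m_k}{1-\varepsilon},
$$
and the operator $P$ of (\ref{eq:P}) satisfies
$$
 C_0^{-2}\,a(u,u)\preceq a(Pu,u)\preceq a(u,u)\qquad\forall u\in V_h,
$$
with
\begin{equation}\label{eq:C0}
 C_0^2=\frac1\varepsilon+\frac1{\varepsilon^2}\max_k\Big(\sum_{j=0}^{J-1}\sqrt{\lambda_{k,j}}\Big)^{-2}.
\end{equation}
The hidden constants depend only on the shape regularity and on $N_c$.
\end{thm}

\begin{cor}\label{cor:main}
Let $\varepsilon=1/2$.
\begin{enumerate}
\item[(a)] Use the sparse forms (\ref{eq:sparse}) and a threshold $\lambda^*>0$. Let $m_{k,j}$ be the number of eigenvalues below $\lambda^*$, and $\lambda_{k,j}=\lambda^*$. Then
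$$
 \kappa(P)\preceq1+\frac1{J^2\lambda^*},\qquad\dim V_0\leq2\sum_k\frac1J\sum_jm_{k,j}.
$$
\item[(b)] Let $S_{k,j}(v,v)=\min\{|u|_k^2:u\in V_h,\ u=v\text{ on }\Gamma_{k,j}\}$. Let $\mu_{k,j}\geq0$ be a finite lower bound for the $(m_{k,j}+1)$th eigenvalue of $S_{k,j}$ with respect to $b_{k,j}$, with $\sum_j\mu_{k,j}>0$. The construction with these eigenfunctions and the weights $t_{k,j}=\mu_{k,j}/\sum_i\mu_{k,i}$ gives
$$
 \kappa(P)\preceq1+\max_k\Big(\sum_j\mu_{k,j}\Big)^{-1},\qquad\dim V_0\leq2\sum_k\overline m_k .
$$
For a common threshold $\mu^*$ the bound is $1+1/(J\mu^*)$.
\item[(c)] In (a), suppose that all $m_{k,j}\leq m$, where $m\geq1$. Let $0<\varrho<1$ and let $s\geq512\log(JmN/\varrho)$ be an integer. For each $k$ draw $j_1,\ldots,j_s$ independently and uniformly from $\{0,\ldots,J-1\}$, solve the eigenvalue problems on these sections only, and replace $q_k$ by
$$
 \hat q_k(u,v)=\frac1s\sum_{i=1}^s(Q_{j_i}T_0u,Q_{j_i}T_0v).
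$$
Then $\dim V_0\leq2mN$, and $\kappa(P)\preceq1+1/(J^2\lambda^*)$ with probability at least $1-\varrho$.
\end{enumerate}
\end{cor}

The first lemma identifies the bound of \cite{EMR} with the term $j=0$ of (\ref{eq:C0}). On a quasi uniform mesh, that paper uses on each subdomain face $\mathcal F$ and edge $\mathcal E$ the forms
\begin{align*}
 a_{\mathcal F}(v,v)&=\int_{\mathcal F}\overline\alpha\,|\nabla_{\mathcal F}v|^2,& b_{\mathcal F}(v,v)&=\sum_{x\in\mathcal F}\overline\alpha\,v(x)^2,\\
 a_{\mathcal E}(v,v)&=\int_{\mathcal E}\overline\alpha\,|v'|^2,& b_{\mathcal E}(v,v)&=h^{-1}\sum_{x\in\mathcal E}\overline\alpha\,v(x)^2 .
\end{align*}
Faces and edges are open, and $\overline\alpha$ is the largest coefficient on the elements that contain the triangle, link, or node in question. The wire basket space has one degree of freedom for each wire basket node and each selected Dirichlet eigenfunction on a face. The vertex space has one for each vertex, each selected Dirichlet eigenfunction on an edge, and each selected face eigenfunction. For the vertex space, the triangles that touch $\partial\mathcal F$ are omitted from $a_{\mathcal F}$.

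\begin{lem}\label{lem:emr}
In the setting of \cite{EMR}, take either coarse space. Let $\lambda^*>0$ be its smallest omitted eigenvalue, and $m_k$ the number of its degrees of freedom attached to $\partial\Omega_k$. For the forms (\ref{eq:sparse}),
$$
 \lambda_{k,0}^{m_k+1}\succeq\lambda^*,
$$
with a constant that also depends on the quasi uniformity.
\end{lem}
\begin{proof}
Let $v\in V_h(\Gamma_{k,0})$ vanish at the wire basket nodes, respectively at the vertices, and be orthogonal in $b_{\mathcal F}$ and $b_{\mathcal E}$ to the selected eigenfunctions. These are $m_k$ linear conditions. They imply $\lambda^*b_{\mathcal F}(v,v)\leq a_{\mathcal F}(v,v)$ and $\lambda^*b_{\mathcal E}(v,v)\leq a_{\mathcal E}(v,v)$ on all faces and edges of $\Omega_k$. For the vertex space we use here that the face forms do not involve the values on $\partial\mathcal F$. Since $\beta_x\asymp h\overline\alpha$ and $c_e\asymp h\overline\alpha$,
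\begin{align*}
 \lambda^*b_{k,0}(v,v)&\preceq\lambda^*\Big(h\sum_{\mathcal F}b_{\mathcal F}(v,v)+h^2\sum_{\mathcal E}b_{\mathcal E}(v,v)\Big)\\
 &\leq h\sum_{\mathcal F}a_{\mathcal F}(v,v)+h^2\sum_{\mathcal E}a_{\mathcal E}(v,v)\preceq a_{k,0}(v,v).
\end{align*}
The min-max principle gives the claim.
\end{proof}

With $m_{k,j}=m_k$ we can therefore take $L_k\succeq\sqrt{\lambda^*}+\sum_{j\geq1}\sqrt{\lambda_{k,j}}$. For fixed $\varepsilon$, the bound (\ref{eq:C0}) is then never worse than $1+1/\lambda^*$, up to a constant. The dimension is at most $(1-\varepsilon)^{-1}\sum_km_k$, a sum that counts each degree of freedom of \cite{EMR} once for every adjacent subdomain.

The next lemma collects what we need from the paths. The cost of multiplying by $\chi_k$ is measured by
$$
 \mathcal{C}_k(u)=\sum_ec_e(\partial_e\chi_k)^2\,\bar u_e^2 .
$$

\begin{lem}\label{lem:paths}
For $u\in V_h$, $0\leq j<J$, and $v\in V_h(\Gamma_{k,j})$,
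\begin{align}
 \|T_ju-T_0u\|^2&\leq|u|_k^2,\label{eq:p1}\\
 \mathcal{C}_k(u)&\leq2\nu_k(u,u)+2|u|_k^2,\label{eq:p2}\\
 \|D_jT_jv\|^2&\leq\frac{2t_{k,j}}\varepsilon\,b_{k,j}(v,v).\label{eq:p3}
\end{align}
\end{lem}
\begin{proof}
Let $o_\gamma=\sum_{e\in\gamma}|\partial_eu|$. By the Cauchy--Schwarz inequality and the second identity in (\ref{eq:flow}), $o_\gamma^2\leq\sum_{e\in\gamma}(\partial_eu)^2/g_e$. The first identity then gives
$$
 \sum_\gamma f_\gamma o_\gamma^2\leq\sum_{e:\,g_e>0}c_e(\partial_eu)^2\leq|u|_k^2 .
$$
At each node of $\gamma$ the value of $u$ differs from $u(x_0(\gamma))$ by at most $o_\gamma$. This proves (\ref{eq:p1}). It also proves (\ref{eq:p2}), because by (\ref{eq:flow})
$$
 \mathcal{C}_k(u)=\sum_\gamma f_\gamma\sum_{e\in\gamma}g_e\bar u_e^2\leq\sum_\gamma f_\gamma\big(|u(x_0(\gamma))|+o_\gamma\big)^2 .
$$
For (\ref{eq:p3}), group the paths by their first link $e$ from level $j$ to level $j+1$. The group of $e$ has total weight at most $c_eg_e$, so
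$$
 \sum_\gamma f_\gamma\frac{v(x_j(\gamma))^2}{g_j(\gamma)}\leq\sum_{x\in\Gamma_{k,j}}\sum_{e\ni x}c_e\,v(x)^2=b_{k,j}(v,v).
$$
On the paths retained by $D_j$ we have $g_j(\gamma)\leq2t_{k,j}/\varepsilon$, and (\ref{eq:p3}) follows.
\end{proof}

We now show that the moments control $\nu_k$, and that there are few of them.

\begin{lem}\label{lem:key}
We have $n_k\leq\overline m_k/(1-\varepsilon)$, and for all $u\in V_h$
\begin{equation}\label{eq:key}
 \nu_k(u,u)\leq\Big(\frac4\varepsilon+\frac8{\varepsilon^2L_k^2}\Big)|u|_k^2+2|\Lambda_ku|^2 .
\end{equation}
\end{lem}
\begin{proof}
Write $t_j=t_{k,j}$, and let all sums over $j$ run over the indices with $t_j>0$. Since $0\leq q_k\leq\nu_k$, the eigenvalues $\sigma_i$ lie in $[0,1]$. The functions $T_0\psi_i$ are orthonormal in $\mathcal H$, and hence
$$
 (1-\varepsilon)n_k\leq\sum_i\sigma_i=\sum_jt_j\sum_i\|Q_jT_0\psi_i\|^2\leq\sum_jt_j\,\mathrm{rank}\,Q_j\leq\overline m_k .
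$$
Expansion in the $\psi_i$ also gives
\begin{equation}\label{eq:k1}
 q_k(u,u)\leq(1-\varepsilon)\nu_k(u,u)+\varepsilon|\Lambda_ku|^2 .
\end{equation}

The range of $Q_j$ lies in that of $D_j$. Thus $R_j=D_j-Q_j$ is an orthogonal projection, $R_j=R_jD_j$, and $R_jT_j$ vanishes on $X_{k,j}$. Let $\xi$ be the $b_{k,j}$-orthogonal projection of $u|_{\Gamma_{k,j}}$ onto $X_{k,j}$. By (\ref{eq:p3}), (\ref{eq:spec}), and $t_j^2=\lambda_{k,j}/L_k^2$,
$$
 t_j\|R_jT_ju\|^2\leq t_j\|D_jT_j(u-\xi)\|^2\leq\frac{2t_j^2}{\varepsilon}\,b_{k,j}(u-\xi,u-\xi)\leq\frac2{\varepsilon L_k^2}\,a_{k,j}(u,u).
$$
We sum over $j$ using (\ref{eq:adm}), and replace $T_j$ by $T_0$ using (\ref{eq:p1}) and $\sum_jt_j=1$. This gives
\begin{equation}\label{eq:k2}
 \sum_jt_j\|R_jT_0u\|^2\leq\Big(2+\frac4{\varepsilon L_k^2}\Big)|u|_k^2 .
\end{equation}

Next we bound the left side from below. If $D_j$ removes a path $\gamma$, then $t_j<\varepsilon g_j(\gamma)/2$. By (\ref{eq:drops}), the weights $t_j$ of all such $j$ sum to at most $\varepsilon/2$. Hence $\sum_jt_jD_j\geq(1-\varepsilon/2)I$. Since $\|R_jF\|^2=\|D_jF\|^2-\|Q_jF\|^2$, the estimate (\ref{eq:k2}) implies
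\begin{equation}\label{eq:k3}
 \Big(1-\frac\varepsilon2\Big)\nu_k(u,u)-q_k(u,u)\leq\Big(2+\frac4{\varepsilon L_k^2}\Big)|u|_k^2 .
\end{equation}
Insert (\ref{eq:k1}) and divide by $\varepsilon/2$ to obtain (\ref{eq:key}).
\end{proof}

\begin{remark}
The pair $|\cdot|_k^2$, $\mathcal C_k$ defines a three-dimensional eigenvalue problem of the kind used in \cite{GE}, with the weight $\alpha|\nabla\chi_k|^2$ in discrete form. By (\ref{eq:p2}), (\ref{eq:key}) with $\varepsilon=1/2$, and the min-max principle, it has at most $2\overline m_k$ eigenvalues below $(18+64L_k^{-2})^{-1}$, whatever the contrast.
\end{remark}

\begin{lem}[Stable decomposition]\label{lem:stable}
Every $u\in V_h$ can be written as $u=\sum_{k=0}^Nu_k$ with $u_k\in V_k$ and
$$
 \sum_{k=0}^Na(u_k,u_k)\preceq C_0^2\,a(u,u).
$$
\end{lem}
\begin{proof}
Let $y=(\Lambda_1u,\ldots,\Lambda_Nu)$, and put
$$
 u_0=\Phi y,\qquad w_k=u-v_k(y),\qquad u_k=I_h(\theta_kw_k)\quad(k\geq1).
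$$
By (\ref{eq:pu}), $u_k\in V_k$ and the $u_k$ sum to $u$. Let $A_k=\sum_{l\in\mathcal N(k)}|u|_l^2$. The functional (\ref{eq:lift}) takes the value $A_k$ at $v=u$, so its value at $v_k(y)$ is at most $A_k$. Consequently
\begin{equation}\label{eq:s1}
 \sum_{l\in\mathcal N(k)}|w_k|_l^2\leq4A_k,\qquad\sum_{l\in\mathcal N(k)}|\Lambda_lw_k|^2\leq A_k .
\end{equation}

Only links $e\in G_k$ contribute to $E(u_k)$. On such a link,
$$
 \partial_eu_k=\overline{(\theta_k)}_e\,\partial_ew_k+\overline{(w_k)}_e\,\partial_e\theta_k .
$$
If $\partial_e\chi_l\neq0$, then $e\in G_l$, and so $l\in\mathcal N(k)$. Therefore (\ref{eq:pu}) yields
$$
 E(u_k)\leq2|w_k|_k^2+8\sum_{l\in\mathcal N(k)}\mathcal C_l(w_k).
$$
For $l\in\mathcal N(k)$, the estimates (\ref{eq:p2}) and (\ref{eq:key}) involve only values on $\overline\omega_l$, so they apply to $w_k$. They give $\mathcal C_l(w_k)\preceq C_0^2|w_k|_l^2+|\Lambda_lw_k|^2$. With (\ref{eq:s1}) we obtain $E(u_k)\preceq C_0^2A_k$. Finally,
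$$
 \sum_{k=1}^NA_k\leq N_c^2E(u),\qquad E(u_0)\leq2E(u)+2N_c\sum_{k=1}^NE(u_k),
$$
and (\ref{eq:graph}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The dimension bound follows from Definition~\ref{def:V0} and Lemma~\ref{lem:key}. For a sum of $a$-orthogonal projections onto subspaces that span $V_h$, one has
\begin{equation}\label{eq:lions}
 a(P^{-1}u,u)=\min\Big\{\sum_ka(u_k,u_k):u=\sum_ku_k,\ u_k\in V_k\Big\},
\end{equation}
cf. \cite[Lemma 2.5]{TW}. Hence Lemma~\ref{lem:stable} gives the lower bound on $P$. For $k\geq1$ we have $a(P_ku,u)\leq\int_{\Omega_k'}\alpha|\nabla u|^2\,dx$, and so $a(Pu,u)\leq(1+N_c)a(u,u)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In (a), $L_k=J\sqrt{\lambda^*}$ and $t_{k,j}=1/J$.

In (b), put $M_k=\sum_j\mu_{k,j}$. Since $S_{k,j}(u,u)\leq|u|_k^2$, the forms $a_{k,j}=(\mu_{k,j}/M_k)S_{k,j}$ are admissible. We may take $\lambda_{k,j}=\mu_{k,j}^2/M_k$. Then $L_k^2=M_k$, and the weights are the stated ones.

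In (c), the trace argument of Lemma~\ref{lem:key} applies to $\hat q_k$ and gives $n_k\leq2m$. We use the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp}: independent symmetric $d\times d$ matrices $W_1,\ldots,W_s$ with mean zero and $W_i^2\leq I$ satisfy
$$
 \mathrm{Prob}\Big(\lambda_{\max}\Big(\sum_iW_i\Big)\geq z\Big)\leq d\,e^{-z^2/(8s)},\qquad z\geq0.
$$
The operators $Z_j=T_0^*Q_jT_0$ on $(Y_k,\nu_k)$ satisfy $0\leq Z_j\leq I$, and their ranges span a space of dimension at most $Jm$. On this space take $W_i=J^{-1}\sum_jZ_j-Z_{j_i}$ and $z=s/8$. A union bound shows that, with probability at least $1-NJm\,e^{-s/512}\geq1-\varrho$, we have $q_k\leq\hat q_k+\nu_k/8$ for all $k$. In that event, (\ref{eq:k1}) for $\hat q_k$ gives $q_k(u,u)\leq\frac58\nu_k(u,u)+\frac12|\Lambda_ku|^2$. Then (\ref{eq:k3}) gives
$$
 \nu_k(u,u)\leq(16+64L_k^{-2})|u|_k^2+4|\Lambda_ku|^2 .
$$
This replaces (\ref{eq:key}) in the proof of Lemma~\ref{lem:stable}.
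\end{proof}

\section{Examples on the unit cube}\label{sec:examples}
The results of this section are analytical, and we report no numerical experiments. Let $\Omega=(0,1)^3$ be divided into $N=H^{-3}\geq8$ cubic subdomains of side $H$. These are divided into cells of side $h$, and each cell into six tetrahedra. Let $r=H/h$ be a multiple of $8$, and $J\leq r/8$. We take $\Omega_k^j$ to be the box obtained by enlarging $\Omega_k$ by $jh$ in every direction, within $\Omega$, and $\omega_k=\Omega_k'$. Then $N_c\leq27$. We use the sparse forms (\ref{eq:sparse}), and all hidden constants are absolute.

\begin{lem}\label{lem:weyl}
Suppose that $\alpha\geq1$ on all cells that touch $\Gamma_{k,j}$, and that all but at most $m'$ nodes of $\Gamma_{k,j}$ touch only cells with $\alpha=1$. Then $\lambda_{k,j}^{m+m'+1}\succeq m/r^2$ for $6\leq m\leq r^2$.
\end{lem}
\begin{proof}
The section consists of at most six rectangles with at most $2r$ nodes per side. Let $n=\lfloor\sqrt{m/6}\rfloor$, and split the nodes of each rectangle into at most $n^2$ rectangular blocks with at most $3r/n$ nodes per side. Require $v$ to have zero sum on each block and to vanish at the exceptional nodes. These are at most $m+m'$ conditions. We have $\beta_x\preceq h$ wherever $v(x)\neq0$, and $c_e\succeq h$ on the section. The discrete Poincar\'e inequality on the blocks gives $b_{k,j}(v,v)\preceq(r/n)^2a_{k,j}(v,v)$, and the min-max principle applies.
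\end{proof}

In the first example, $p$ of the $J$ sections are used, and they give all that any coarse space of comparable size can achieve.

\begin{thm}\label{thm:sharp}
For each integer $1\leq p\leq J$ there is a coefficient $\alpha$ such that the following holds for all $6\leq m\leq r^2$.
\begin{enumerate}
\item[(a)] We have $\lambda_{k,j}^{m+1}\succeq m/r^2$ for all $k$ and all $j<p$. Hence Theorem~\ref{thm:main} gives a coarse space with $\dim V_0\leq2mN$ and $\kappa(P)\preceq1+r^2/(p^2m)$.
\item[(b)] For every $M\geq1$ and every subspace $V_0\subset V_h$ with $\dim V_0\leq MmN$,
$$
 \kappa(P)\succeq1+\frac{r^2}{Mp^2m}.
$$
\end{enumerate}
\end{thm}
\begin{proof}
Let $\alpha=1$ on the cells contained in the slabs $\mathrm{dist}(x_i,H\mathbb Z)\leq ph$, $i=1,2,3$. There are at least $N/2$ interior subdomain faces $\mathcal F$ normal to the $x_1$ axis. For each of them, use coordinates in which $\mathcal F=\{0\}\times(-H/4,3H/4)^2$. With $s=r/4$, define the disjoint rods
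$$
 K^{\mathcal F}_{ab}=[-Jh,Jh]\times[2ah,(2a+1)h]\times[2bh,(2b+1)h],\qquad0\leq a,b<s .
$$
Let $\alpha=J$ on the parts of the rods with $|x_1|>ph$, and $\alpha=r^{-3}$ on all remaining cells. A section with $j<p$ touches only cells of the slabs, so (a) follows from Lemma~\ref{lem:weyl}.

For (b), let $n=\lfloor\sqrt{2Mm}\rfloor+1$. If $n>s$, the claim follows from $\kappa(P)\geq1$. Otherwise, for each face $\mathcal F$ let $\varphi_{\mathcal F}$ range over the span of the grid functions
$$
 (a,b)\mapsto\sin\frac{\pi i(a+1)}{s+1}\,\sin\frac{\pi i'(b+1)}{s+1},\qquad1\leq i,i'\leq n .
$$
Let $u\in V_h$ equal $\varphi_{\mathcal F}(a,b)$ at the nodes of $K^{\mathcal F}_{ab}$ and zero at all other nodes. These functions form a space $U$ with $\dim U\geq n^2N/2>\dim V_0$. Write $|\varphi|^2=\sum_{\mathcal F,a,b}\varphi_{\mathcal F}(a,b)^2$.

The function $u$ has no energy in the rods. The only slab cells that touch the rods of $\mathcal F$ lie in $|x_1|\leq ph$, where the nodal values do not depend on $x_1$. The squared differences of the $\varphi_{\mathcal F}$, extended by zero, between neighboring indices sum to at most $2\pi^2n^2(s+1)^{-2}|\varphi|^2$. Adding the cells with $\alpha=r^{-3}$, we find
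\begin{equation}\label{eq:low1}
 a(u,u)\preceq\big(p\,n^2r^{-2}+Jr^{-3}\big)h|\varphi|^2\preceq p\,n^2r^{-2}h|\varphi|^2 .
\end{equation}

Now let $u=\sum_{k\geq1}u_k$ with $u_k\in V_k$, and let $\Omega_k$ be the subdomain on the side $x_1<0$ of $\mathcal F$. Consider one long edge of $K^{\mathcal F}_{ab}$. At its end $x_1=-Jh$ all other local functions vanish, so $u_k=\varphi_{\mathcal F}(a,b)$ there. At its end $x_1=Jh$ we have $u_k=0$. The edge consists of $2p$ links with $c_e\succeq h$ and $2(J-p)$ links with $c_e\succeq Jh$, so $\sum c_e^{-1}\preceq p/h$ along it. Applying the Cauchy--Schwarz inequality on these disjoint edges, we get
\begin{equation}\label{eq:low2}
 \sum_{k\geq1}a(u_k,u_k)\succeq\frac hp\,|\varphi|^2 .
\end{equation}

Let $P'=\sum_{k\geq1}P_k$. By (\ref{eq:lions}) for $P'$, (\ref{eq:low1}), and (\ref{eq:low2}), we have $a((P')^{-1}u,u)\succeq r^2(pn)^{-2}a(u,u)$ on $U$. By the min-max principle, $P'$ has at least $\dim U$ eigenvalues of size $\preceq(pn/r)^2$. The span of their eigenfunctions contains some $v\neq0$ that is $a$-orthogonal to $V_0$. For this $v$,
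$$
 a(Pv,v)=a(P'v,v)\preceq(pn/r)^2a(v,v).
$$
The largest eigenvalue of $P$ is at least one, and $n^2\preceq Mm$. This proves (b).
\end{proof}

The case $p=J$ shows that the factor $J^{-2}$ in Corollary~\ref{cor:main}(a) cannot be improved for coarse spaces of comparable dimension. For $p=1$, every coarse space of dimension $O(mN)$ has $\kappa(P)\succeq1/\lambda_{k,0}^{m+1}$, even when $\delta=H/8$. So no general bound in terms of the sparse interface eigenvalue alone can profit from the overlap.

In the second example the overlap contains many small inclusions. Let $r\geq64$ be a multiple of $32$, and $J=r/8$. For each interior face normal to the $x_1$ axis, take coordinates centered at its midpoint, and let $\alpha=\eta\geq1$ on the cells
$$
 K_i=[4ih,(4i+1)h]\times[0,h]^2,\qquad1\leq i<J/4 .
$$
Elsewhere let $\alpha=1$. We compare with the eigenvalue problem of GenEO type, cf. \cite{GenEO}, whose Rayleigh quotient is
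\begin{equation}\label{eq:geneo}
 \int_{\Omega_k'}\alpha|\nabla v|^2\,dx\Big/\int_{\Omega_k^\circ}\alpha|\nabla I_h(\phi_kv)|^2\,dx .
\end{equation}
Here $\Omega_k^\circ$ is the part of $\Omega_k'$ shared with other overlapping subdomains, and $\{\phi_k\}$ is a partition of unity.

\begin{prop}\label{prop:incl}
For this coefficient, Theorem~\ref{thm:main} gives a coarse space with $\dim V_0\leq20N$ and $\kappa(P)\preceq1$, uniformly in $\eta$, $H$, and $h$. Let $\Omega_k$ lie on the side $x_1<0$ of one of the faces above. If $\phi_k$ is independent of $\eta$ and strictly decreasing in $x_1$ on the cells $K_i$ of that face, then (\ref{eq:geneo}) has at least $r/32-1$ eigenvalues that tend to zero as $\eta\to\infty$.
\end{prop}
\begin{proof}
Each section contains at most four vertices of inclusions. Lemma~\ref{lem:weyl} with $m=6$ and $m'=4$ gives $\lambda_{k,j}^{11}\succeq r^{-2}$. With $m_{k,j}=10$ we can thus take $L_k\succeq J/r=1/8$, and the first claim is Theorem~\ref{thm:main} with $\varepsilon=1/2$.

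Let $v_i$ be the sum of the nodal basis functions at the vertices of $K_i$. These functions have disjoint supports. The numerator of (\ref{eq:geneo}) at $v_i$ does not depend on $\eta$, while the denominator is at least $\eta\int_{K_i}|\nabla I_h\phi_k|^2\,dx$, which tends to infinity. The min-max principle on the span of the $v_i$ gives the second claim.
\end{proof}

With a fixed threshold and a partition of unity that is linear across the overlap, the three-dimensional problem therefore selects at least of order $H/h$ functions in half of the subdomains at high contrast. Coefficient adapted partitions of unity were designed to avoid this effect, cf. \cite{GE}. The face problems of \cite{EMR} see only $\alpha=1$ in this example, so with a bounded number of functions per face their estimate is of order $(H/h)^2$. Theorem~\ref{thm:main} bounds both the number of coarse functions per subdomain and the condition number by absolute constants.

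\end{document}
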